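# Lower Bounds for Decomposing Quadratic M-convex Functions into Discrete M-convex Functions

Claude

*Autonomous unpublished manuscript*

Keywords: discrete convex analysis, laminar family, tree metric, effective resistance

**Abstract**

Murota–Shioura (2001) showed that a quadratic M$^\natural$-convex function over $\mathbf R^n$ need not be M$^\natural$-convex over $\mathbf Z^n$. Such a function is nevertheless a sum of at most $n(n+1)/2$ M$^\natural$-convex functions over $\mathbf Z^n$. We prove that this bound has the right order. An explicit function, whose coefficient matrix is diagonal plus rank one, requires $\Omega(n^2)$ summands even when the summands need not be quadratic. We then allow a multiplicative error and take the summands to be quadratic or laminar convex. In the worst case, two such summands incur a factor $\Omega(n/\log\log n)$, which is optimal up to a polylogarithmic factor, and a constant factor requires $\Omega(\log n)$ summands.

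**Contents**

1. Introduction
2. Results
3. Conjugate Form of the Lower Bounds
4. Nonquadratic Summands over the Integer Lattice
5. Proofs

## 1 Introduction

With a symmetric matrix $A\in\mathbf R^{n\times n}$ we associate the function

$$f_A(x)=\tfrac12\,x^{\mathrm T}Ax .$$

Its variables may be taken to be real or integral, and M$^\natural$-convexity is sensitive to this choice. A function $f:\mathbf Z^n\to\mathbf R$ is M$^\natural$-convex when it has the following exchange property, where $\chi_i$ is the $i$-th unit vector and $\chi_0=\mathbf 0$:

> **(M$^\natural$-EXC[Z])** For all $x,y$ and every $i$ with $x_i>y_i$, there is an index $j$, with $j=0$ or $x_j<y_j$, such that
> $$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$

Over $\mathbf R^n$, the step $\chi_i-\chi_j$ is replaced by its sufficiently small positive multiples.

Murota–Shioura [14] characterized the quadratic functions of both kinds. A nonsingular $A$ gives an M$^\natural$-convex function over $\mathbf R^n$ exactly when $A^{-1}$ is a diagonally dominant symmetric M-matrix. The class obtained over $\mathbf Z^n$ is strictly smaller, whereas for L$^\natural$-convexity the two classes agree. Hirai–Murota [9] later identified the smaller class with tree metrics, or equivalently with weighted laminar families.

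The smaller class is not closed under addition, so one may hope to recover the larger class by adding a few of its members. Sums of two M$^\natural$-convex functions are of special interest, since they still admit a duality theorem and efficient minimization over the lattice [13]. For quadratic functions on 0-1 vectors, such sums and the related recognition problems are studied in [8, 10]. This paper gives lower bounds on the number of summands needed.

The matrix-tree theorem and Carathéodory's theorem show that $n(n+1)/2$ summands always suffice. A count of parameters shows that about $n/4$ may be necessary. Our main result is that the worst case is $\Theta(n^2)$. For $n=2m+1$ and $m\ge5$, the function

$$\Bigl(x_n+\frac4m\sum_{i=1}^{m}x_i+\Bigl(1-\frac4m\Bigr)\sum_{j=m+1}^{2m}x_j\Bigr)^2+8\sum_{i=1}^{2m}x_i^2 \tag{1.1}$$

is M$^\natural$-convex over $\mathbf R^n$, but it is not a sum of fewer than $m^2/323$ M$^\natural$-convex functions over $\mathbf Z^n$, quadratic or otherwise.

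The closest earlier results known to us are the following. Witsenhausen [20] and Ball [2] showed that a general $\ell_1$-metric may need quadratically many line metrics. Our bound allows arbitrary tree metrics as summands, and it is attained by an effective resistance metric. Karloff–Mansour [11] showed that pairwise independent events with prescribed probabilities may need a sample space of quadratic size. Our proof uses a related bound, in which the events are only nonpositively correlated and one counts chains of sample points.

We next allow the sum to differ from $f_A$ by a factor $\kappa$. Here the summands are quadratic or laminar convex, and one quadratic L$^\natural$-convex term may be added free of charge. For a single quadratic summand, known results give the lower bound $\Omega(n)$ [16] and the upper bound $O(n\log n\log\log n)$ (Remark 2.10). We know of no earlier lower bound for two or more summands. We prove two:

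- With two summands, $\kappa=\Omega(n/\log\log n)$ is necessary for the matrix of a cycle. For infinitely many $n$, three summands approximate the same matrix within a constant factor.
- With $k\ge1$ summands, $\kappa=\Omega((\log n)/k)$ is necessary for the matrix of the square grid. Hence no bounded number of such summands guarantees a constant factor.

Section 2 states the results for quadratic summands. Section 3 restates them for conjugate functions, and Section 4 extends them to nonquadratic summands. The proofs for Section 2 are collected in Section 5.

## 2 Results

### 2.1 Definitions and Notation

Put $N=\{1,\dots,n\}$ and $\widehat N=\{0\}\cup N$. For $S\subseteq N$, let $\chi_S$ be its characteristic vector and $x(S)=\sum_{i\in S}x_i$. We write $A\preceq A'$ if $A'-A$ is positive semidefinite.

We use the matrix classes of [14]; theorem numbers in that paper refer to the preprint.

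- $\overline{\mathcal L}^\natural$ consists of the symmetric matrices with nonpositive off-diagonal entries and nonnegative row sums. These give the quadratic L$^\natural$-convex functions over both $\mathbf R^n$ and $\mathbf Z^n$.
- $\overline{\mathcal M}^\natural$ and $\overline{\mathcal M}^\natural[\mathbf Z]$ consist of the matrices $A$ for which $f_A$ is M$^\natural$-convex over $\mathbf R^n$ and over $\mathbf Z^n$, respectively.
- $\mathcal L^\natural$ and $\mathcal M^\natural$ consist of the nonsingular members of $\overline{\mathcal L}^\natural$ and $\overline{\mathcal M}^\natural$.

All these matrices are positive semidefinite. Inversion is a bijection between $\mathcal L^\natural$ and $\mathcal M^\natural$ [14, Theorem 2.15].

The members of $\overline{\mathcal L}^\natural$ are the matrices of electrical networks on $\widehat N$ grounded at $0$. That is,

$$p^{\mathrm T}Bp=\sum_{e=\{i,j\}}c_e\,(p_i-p_j)^2,\qquad p_0=0, \tag{2.1}$$

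with conductances $c_e>0$. For $S\subseteq N$, we denote by $\delta S$ the set of edges with exactly one end in $S$.

A family $\mathcal F$ of nonempty subsets of $N$ is *laminar* if any two members are disjoint or nested, and it is a *chain* if any two are nested. A laminar family has at most $2n-1$ members. A *laminar matrix* is a matrix of the form

$$\sum_{S\in\mathcal F}w_S\,\chi_S\chi_S^{\mathrm T}\qquad(\mathcal F\text{ laminar, possibly empty},\ w_S>0). \tag{2.2}$$

**Proposition 2.1** (Hirai–Murota [9]). *The class $\overline{\mathcal M}^\natural[\mathbf Z]$ is the class of laminar matrices.*

### 2.2 Exact Decomposition

Let $s(A)$ be the least number of matrices in $\overline{\mathcal M}^\natural[\mathbf Z]$ whose sum is $A$. The following upper bound is a direct consequence of classical theorems.

**Proposition 2.2.** *Every $A\in\overline{\mathcal M}^\natural$ of order $n$ satisfies $s(A)\le n(n+1)/2$.*

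For the lower bound, let $m\ge5$, $n=2m+1$, $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,2m\}$. Define $h\in\mathbf R^n$ by

$$h_i=\frac4m\quad(i\in I),\qquad h_j=1-\frac4m\quad(j\in J),\qquad h_n=1,$$

and put

$$A^{*}=hh^{\mathrm T}+8\,\mathrm{diag}(1,\dots,1,0).$$

Thus $x^{\mathrm T}A^*x$ is the function (1.1).

**Theorem 2.3.** *We have $A^*\in\mathcal M^\natural$ and $s(A^*)\ge m^2/323$.*

**Corollary 2.4.** *For $n\ge11$, the maximum of $s(A)$ over the matrices $A\in\overline{\mathcal M}^\natural$ of order $n$ lies between $(n-2)^2/1292$ and $n(n+1)/2$.*

The theorem comes from a statement about random sets.

**Theorem 2.5.** *Let $S$ be a random subset of $I\cup J$ such that*

$$\Pr(i\in S)=h_i,\qquad \Pr(i,j\in S)\le h_ih_j\qquad(i,j\in I\cup J,\ i\ne j).$$

*Then at least $m^2/323$ chains are needed to cover the sets that occur with positive probability.*

**Remark 2.6.** The class $\mathcal M^\natural$ has dimension $n(n+1)/2$, while sums of $k$ laminar matrices form a set of dimension at most $k(2n-1)$. Counting dimensions therefore gives only a linear lower bound.

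The matrix $A^*$ is also close to a single laminar matrix. Replacing $h$ by $\chi_{J\cup\{n\}}$ in its definition gives a laminar matrix $A'$, and the Cauchy–Schwarz inequality yields

$$(1-2/\sqrt m)^2A'\preceq A^*\preceq(1+2/\sqrt m)^2A'. \qquad\square$$

**Remark 2.7.** The linear bijection from $A$ to the function $d(i,j)=(\chi_i-\chi_j)^{\mathrm T}A(\chi_i-\chi_j)$ on pairs in $\widehat N$ takes laminar matrices to tree metrics, with zero distances allowed. It takes $B^{-1}$ to the effective resistance metric of the network (2.1). The network of $A^*$ is $K_{2,2m}$ with one extra edge. Hence the resistance metric of a series-parallel network can require quadratically many tree metrics in any exact sum. $\square$

### 2.3 Approximation by Two Summands

For $A\in\mathcal M^\natural$ and $k\ge1$, let $\kappa_k(A)$ be the infimum of the numbers $\kappa$ for which

$$A\preceq C+A_1+\dots+A_k\preceq\kappa A \tag{2.3}$$

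holds with some $C\in\overline{\mathcal L}^\natural$ and $A_1,\dots,A_k\in\overline{\mathcal M}^\natural[\mathbf Z]$. Since $\overline{\mathcal L}^\natural$ is a convex cone, $C$ accounts for any number of quadratic L$^\natural$-convex terms. All our upper bounds use $C=O$.

Let $B_{\rm cyc}$ be the tridiagonal matrix of order $n$ with diagonal entries $2$ and adjacent entries $-1$. Its network is the cycle $0,1,\dots,n,0$ with unit conductances. Put $A_{\rm cyc}=B_{\rm cyc}^{-1}$.

**Theorem 2.8.** *There is an absolute constant $c>0$ such that*

$$\kappa_2(A_{\rm cyc})\ge \frac{c\,n}{\log\log n}\qquad(n\ge16).$$

The next proposition shows that a second summand hardly helps on this example, while a third does.

**Proposition 2.9.**

(i) *$\kappa_1(A_{\rm cyc})\le n+1$.*

(ii) *There is an absolute constant $K$ such that $\kappa_3(A_{\rm cyc})\le K$ for infinitely many $n$.*

**Remark 2.10.** Theorem 2.8 is nearly optimal over the whole class: every $A\in\mathcal M^\natural$ satisfies $\kappa_1(A)=O(n\log n\log\log n)$.

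Indeed, $A^{-1}$ is within a constant factor, in the order $\preceq$, of the matrix $B$ of a network with $O(n)$ edges [3]. That network has a spanning tree $T$ of total stretch $\sigma=O(n\log n\log\log n)$ [1], and the matrix $B_T$ of the tree satisfies $B_T\preceq B\preceq\sigma B_T$ (Boman–Hendrickson; see [19]). Finally $B_T^{-1}=\sum_{e\in T}c_e^{-1}\chi_{S_e}\chi_{S_e}^{\mathrm T}$ is laminar, where $S_e$ is the component of $T-e$ that avoids $0$. $\square$

### 2.4 Approximation by Many Summands

Let $n=\ell^2$, and identify $N$ with $\{1,\dots,\ell\}^2\subseteq\mathbf Z^2$. Take the edges of the square lattice that have an end in $N$, give them unit conductances, and identify all points outside $N$ with $0$. The resulting matrix $B_{\rm grid}$ is the five-point Dirichlet Laplacian. Put $A_{\rm grid}=B_{\rm grid}^{-1}$.

**Theorem 2.11.** *Suppose that $A_1,\dots,A_k\in\overline{\mathcal M}^\natural[\mathbf Z]\cup\overline{\mathcal L}^\natural$ and $\lambda_1,\dots,\lambda_k>0$ satisfy*

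$$A_{\rm grid}\preceq A_1+\dots+A_k,\qquad A_t\preceq\lambda_tA_{\rm grid}\quad(t=1,\dots,k). \tag{2.4}$$

*Then $\sum_t\lambda_t\ge(\ln n)/(32\pi^2)$. In particular, for every $k\ge1$,*

$$\kappa_k(A_{\rm grid})\ge\frac{\ln n}{32\pi^2(k+1)}.$$

The bound on $\sum_t\lambda_t$ has the right order.

**Proposition 2.12.** *If $\ell=2^r-1$, then (2.4) can be satisfied by $4r$ laminar matrices with every $\lambda_t$ equal to an absolute constant.*

This proposition does not assert that $O(\log n)$ summands give a constant factor in (2.3). We do not determine the worst-case order of $\kappa_k$ for $k\ge3$.

## 3 Conjugate Form of the Lower Bounds

If $A$ is the laminar matrix (2.2), the Legendre–Fenchel conjugate of $f_A$ is

$$f_A^\bullet(p)=\min\Bigl\{\frac12\sum_{S\in\mathcal F}\frac{\alpha_S^2}{w_S}\ \Bigm|\ p=\sum_{S\in\mathcal F}\alpha_S\chi_S\Bigr\},$$

where $\min\emptyset=+\infty$. This is the energy of a rooted tree with resistances $w_S$, and we call it a *tree energy*. It is a quadratic L$^\natural$-convex function over a linear subspace [14, Theorem 3.1].

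Conjugation reverses inequalities and turns infimal convolution into addition [17, Theorem 16.4]. The theorems of Section 2 therefore give the following statement about Dirichlet forms.

**Corollary 3.1.** *Let $g$ be the infimal convolution of $k$ tree energies, and suppose that $f_B/\kappa\le g\le f_B$ on $\mathbf R^n$.*

(i) *If $B=(A^*)^{-1}$ and $\kappa=1$, then $k\ge m^2/323$.*

(ii) *If $B=B_{\rm cyc}$ and $k\le2$, then $\kappa=\Omega(n/\log\log n)$.*

(iii) *If $B=B_{\rm grid}$, then $k\kappa\ge(\ln n)/(32\pi^2)$.*

In numerical terms, (ii) and (iii) are lower bounds on the condition number of $B$ preconditioned by a sum of $k$ laminar matrices.

## 4 Nonquadratic Summands over the Integer Lattice

In an exact decomposition, nonquadratic summands give no advantage. This follows from the description of discrete Hessian matrices in [9], and we include a proof of the part that we use.

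**Lemma 4.1** (cf. [9]). *If $f:\mathbf Z^n\to\mathbf R$ is M$^\natural$-convex, then the matrix $H(f)=(a_{ij})$ given by*

$$a_{ij}=f(\chi_i+\chi_j)-f(\chi_i)-f(\chi_j)+f(\mathbf 0)\qquad(i,j\in N)$$

*is laminar.*

*Proof.* Apply (M$^\natural$-EXC[Z]) to $x=\chi_i+\chi_j$, where $i=j$ is allowed. The choice $y=\mathbf 0$ gives $a_{ij}\ge0$. The choice $y=\chi_l$ with $l\notin\{i,j\}$ gives $a_{ij}\ge\min\{a_{il},a_{jl}\}$.

Thus, for $\theta>0$, the relation $a_{ij}\ge\theta$ is symmetric and transitive. It is therefore an equivalence relation on $\{i\mid a_{ii}\ge\theta\}$ and involves no other elements. Let $\mathcal P_\theta$ be its set of classes. The classes for all $\theta$ together form a laminar family, and

$$H(f)=\int_0^\infty\sum_{S\in\mathcal P_\theta}\chi_S\chi_S^{\mathrm T}\,d\theta. \qquad\square$$

**Theorem 4.2.** *If $f_{A^*}=f_1+\dots+f_k$ on $\mathbf Z^n$ with M$^\natural$-convex functions $f_t:\mathbf Z^n\to\mathbf R$, then $k\ge m^2/323$.*

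*Proof.* We have $A^*=H(f_{A^*})=\sum_tH(f_t)$. Apply Lemma 4.1 and Theorem 2.3. $\square$

A *laminar convex function* has the form $\sum_{S\in\mathcal F}\varphi_S(x(S))$, where $\mathcal F$ is laminar and each $\varphi_S:\mathbf Z\to\mathbf R$ is convex. These functions are M$^\natural$-convex [13, Section 6.3]. The lower bounds on $\kappa_k$ extend to them. We make no such claim for arbitrary M$^\natural$-convex summands.

**Theorem 4.3.** *Let $A\in\mathcal M^\natural$ and $C\in\overline{\mathcal L}^\natural$, and let $f_1,\dots,f_k$ be laminar convex. If*

$$f_A\le f_C+f_1+\dots+f_k\le\kappa f_A\quad\text{on }\mathbf Z^n, \tag{4.1}$$

*then $\kappa\ge\kappa_k(A)$.*

*Proof.* Replace every univariate term $\varphi_S(\tau)$ by $(\varphi_S(\tau)+\varphi_S(-\tau))/2-\varphi_S(0)$. This preserves (4.1), because $f_A$ and $f_C$ are even and $\sum_tf_t(\mathbf 0)=0$. Each $\varphi_S$ is now even and nonnegative, and vanishes at $0$. Taking $x=\tau\chi_i$ with $i\in S$ shows that $\varphi_S(\tau)/\tau^2$ is bounded.

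The positive integers under multiplication form a commutative semigroup, so they carry an invariant mean $\mu$ on bounded sequences. Put $w_S=2\mu(\tau\mapsto\varphi_S(\tau)/\tau^2)\ge0$. By invariance and evenness,

$$\mu\bigl(\tau\mapsto\varphi_S(\tau z)/\tau^2\bigr)=\tfrac12w_Sz^2\qquad(z\in\mathbf Z).$$

Evaluate (4.1) at $\tau x$, divide by $\tau^2$, and apply $\mu$. We obtain (4.1) with each $f_t$ replaced by the quadratic function of a laminar matrix. Homogeneity and continuity extend these inequalities to $\mathbf R^n$, which gives (2.3). $\square$

## 5 Proofs

### 5.1 Proofs for Exact Decomposition

#### 5.1.1 Proof of Proposition 2.2

First let $A=B^{-1}$ with $B\in\mathcal L^\natural$. Let $F$ range over the spanning forests of the network (2.1) that have exactly two components. Denote by $c(F)$ the product of the conductances in $F$, and by $S(F)$ the component that avoids $0$. The all-minors matrix-tree theorem [6] gives

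$$A=\frac1{\det B}\sum_Fc(F)\,\chi_{S(F)}\chi_{S(F)}^{\mathrm T}.$$

Hence $A$ lies in the cone generated by the matrices $\chi_S\chi_S^{\mathrm T}$.

A nonzero singular member of $\overline{\mathcal M}^\natural$ arises from a nonsingular one by repeating indices and adding zero rows and columns [14, Theorem 2.17], so it also lies in this cone. By Carathéodory's theorem, $n(n+1)/2$ generators suffice, and each of them is laminar. $\square$

#### 5.1.2 Proof of Theorem 2.5

Put $U=S\cap I$ and $V=J\setminus S$. Both $|U|$ and $|V|$ have mean $4$. The indicators of the events $i\in S$ have nonpositive covariances, so $X=|U|-4$ and $Y=|V|-4$ satisfy

$$\mathbf E X^2\le4,\qquad \mathbf E Y^2\le4. \tag{5.1}$$

For $i\in I$ and $j\in J$, the same hypothesis gives a lower bound:

$$\Pr\bigl((i,j)\in U\times V\bigr)=h_i-\Pr(i,j\in S)\ge h_i(1-h_j)=\frac{16}{m^2}. \tag{5.2}$$

Call an outcome *small* if $|U|\le11$ and $|V|\le11$, and *large* otherwise. If $|U|\ge12$, then $4\le X/2$, and hence

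$$|U|\,|V|\le\frac{3X}2\Bigl(\frac X2+Y\Bigr)\le\frac54(X^2+Y^2).$$

The last inequality holds because the difference of its two sides is $\frac12(X-\frac32Y)^2+\frac18Y^2$. By symmetry, the same bound on $|U||V|$ holds if $|V|\ge12$. Thus (5.1) gives

$$\mathbf E\bigl[\,|U|\,|V|\cdot\mathbf 1_{\rm large}\bigr]\le10. \tag{5.3}$$

Call a pair in $I\times J$ *covered* if it belongs to $U\times V$ for some small outcome of positive probability. By (5.2), each uncovered pair contributes at least $16/m^2$ to the left side of (5.3). So at most $5m^2/8$ pairs are uncovered, and at least $3m^2/8$ are covered.

Now consider the small outcomes that lie in one chain. Their sets $U$ are nested, and so are their sets $V$. All their products $U\times V$ therefore lie in the product of the largest $U$ and the largest $V$, which has at most $121$ elements. Consequently the number of chains is at least

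$$\frac{3m^2}{8\cdot121}\ge\frac{m^2}{323}. \qquad\square$$

#### 5.1.3 Proofs of Theorem 2.3 and Corollary 2.4

In the coordinates $x_1,\dots,x_{n-1}$ and $y=h^{\mathrm T}x$, we have

$$x^{\mathrm T}A^*x=y^2+8\sum_{i<n}x_i^2,\qquad p^{\mathrm T}x=p_ny+\sum_{i<n}(p_i-h_ip_n)x_i .$$

Hence $A^*$ is positive definite, and

$$
\begin{aligned}
p^{\mathrm T}(A^*)^{-1}p&=p_n^2+\frac18\sum_{i<n}(p_i-h_ip_n)^2\\
&=\frac4m\,p_n^2+\frac18\sum_{i<n}\bigl\{(1-h_i)p_i^2+h_i(p_i-p_n)^2\bigr\}.
\end{aligned}
$$

The second equality uses $\sum_{i<n}h_i(1-h_i)=8(1-4/m)$. This expression has the form (2.1), so $A^*\in\mathcal M^\natural$.

Suppose that $A^*$ is a sum of $k$ laminar matrices. Collecting terms gives $A^*=\sum_Sw_S\chi_S\chi_S^{\mathrm T}$, where the sets of positive weight are covered by $k$ laminar families. Comparing entries, for distinct $i,j<n$, we obtain

$$\sum_{S\ni n}w_S=1,\qquad \sum_{S\ni n,i}w_S=h_i,\qquad \sum_{S\ni n,i,j}w_S\le\sum_{S\ni i,j}w_S=h_ih_j .$$

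Choose a set $S\ni n$ with probability $w_S$ and delete $n$. The resulting random set satisfies the hypothesis of Theorem 2.5. The members of a laminar family that contain $n$ form a chain, so its support is covered by $k$ chains. Therefore $k\ge m^2/323$, which proves Theorem 2.3.

For Corollary 2.4, put $m=\lfloor(n-1)/2\rfloor\ge(n-2)/2$. If $n$ is even, use the direct sum of $A^*$ and the matrix $(1)$. A principal submatrix of a laminar matrix is laminar, so the lower bound persists. The upper bound is Proposition 2.2. $\square$

### 5.2 Proofs for Approximation

We begin with two descriptions of what it means for a summand to lie below $B^{-1}$.

**Lemma 5.1.** *Let $B\in\mathcal L^\natural$.*

(i) *The matrix (2.2) is $\preceq B^{-1}$ if and only if, for all real coefficients $\alpha_S$,*

$$p=\sum_{S\in\mathcal F}\alpha_S\chi_S\quad\text{satisfies}\quad p^{\mathrm T}Bp\le\sum_{S\in\mathcal F}\frac{\alpha_S^2}{w_S}.$$

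(ii) *If $C\in\overline{\mathcal L}^\natural$ and $C\preceq B^{-1}$, then $C_{ii}\le1/B_{ii}$ for all $i$.*

*Proof.* (i) Both conditions say that the matrix with columns $\sqrt{w_S}\,B^{1/2}\chi_S$ has operator norm at most one.

(ii) From $C\preceq B^{-1}$ we get $\|B^{1/2}C^{1/2}\|\le1$, and hence $CBC\preceq C$. The vector $p=C\chi_i$ has $p_i=C_{ii}$ and $p_j\le0$ for all $j\in\widehat N\setminus\{i\}$. Keeping only the edges at $i$ in (2.1), we obtain $B_{ii}C_{ii}^2\le p^{\mathrm T}Bp\le C_{ii}$. $\square$

#### 5.2.1 Proof of Theorem 2.8

We use two published results. The first is the step, based on circle packing, in Spielman and Teng's eigenvalue bound for planar graphs.

**Lemma 5.2** (Spielman–Teng [18]). *For a planar graph with at least five vertices, there are unit vectors $z_v\in\mathbf R^3$ and numbers $\rho_v\ge0$, indexed by the vertices, such that*

$$\sum_vz_v=\mathbf 0,\qquad\sum_v\rho_v^2\le4,\qquad \|z_u-z_v\|\le\rho_u+\rho_v\ \text{ for every edge }\{u,v\}.$$

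**Lemma 5.3** (Matoušek [12]). *There is $\gamma=O(\sqrt{\log\log n})$ with the following property. For every tree with at most $2n$ nodes and positive edge lengths, there is a map $\Phi$ into a Euclidean space such that the path metric $d$ satisfies*

$$\|\Phi(u)-\Phi(v)\|\le d(u,v)\le\gamma\,\|\Phi(u)-\Phi(v)\|.$$

Number the edges of the cycle by $e=0,\dots,n$, where $e$ joins $e$ and $e+1$ modulo $n+1$. The next lemma bounds the loss caused by ignoring cancellation between different parts of $\delta S$.

**Lemma 5.4.** *If the matrix (2.2) is $\preceq A_{\rm cyc}$, then for all $\rho_0,\dots,\rho_n\ge0$,*

$$\sum_{S\in\mathcal F}w_S\Bigl(\sum_{e\in\delta S}\rho_e\Bigr)^2\le\gamma^2\sum_e\rho_e^2 .$$

*Proof.* Let $\alpha_S>0$ be arbitrary. Form the inclusion tree of $\mathcal F$, with an extra root above the maximal members. Give length $\alpha_S$ to the edge from $S$ to its parent $S^+$. Send $i\in\widehat N$ to the smallest member $\pi(i)$ containing it, or to the root if there is none. For a cycle edge $e=\{i,j\}$, we then have

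$$d(\pi(i),\pi(j))=\sum_{S:\,e\in\delta S}\alpha_S .$$

Take $\Phi$ as in Lemma 5.3, with the root at the origin, and put $\beta_S=\Phi(S)-\Phi(S^+)$. Then $\|\beta_S\|\le\alpha_S$ and $\Phi(\pi(i))=\sum_{S\ni i}\beta_S$. Applying Lemma 5.1 (i) to each coordinate gives

$$\sum_e\Bigl(\sum_{S:\,e\in\delta S}\alpha_S\Bigr)^2\le\gamma^2\sum_{e=\{i,j\}}\|\Phi(\pi(i))-\Phi(\pi(j))\|^2\le\gamma^2\sum_S\frac{\alpha_S^2}{w_S}.$$

Consider the matrix whose $(e,S)$ entry is $\sqrt{w_S}$ if $e\in\delta S$ and zero otherwise. It is nonnegative, so its operator norm is determined by positive vectors, and the last inequality bounds that norm by $\gamma$. The lemma is the same bound for the transpose. $\square$

For $\xi=(\xi_0,\dots,\xi_n)$, define $D\xi\in\mathbf R^n$ by $(D\xi)_i=\xi_i-\xi_{i-1}$. The matrix $D$ is surjective, its kernel consists of the constant vectors, and $DD^{\mathrm T}=B_{\rm cyc}$. Writing $\bar\xi$ for the mean of $\xi$, we therefore have, for $x=D\xi$,

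$$x^{\mathrm T}A_{\rm cyc}\,x=\sum_{e=0}^n(\xi_e-\bar\xi)^2,\qquad x(\{a+1,\dots,b\})=\xi_b-\xi_a . \tag{5.4}$$

*Proof of Theorem 2.8.* Suppose that (2.3) holds for $A_{\rm cyc}$ with $k=2$. Let $\mathcal F_1,\mathcal F_2$ be the laminar families of $A_1,A_2$. Each of $C,A_1,A_2$ is $\preceq\kappa A_{\rm cyc}$.

A *run* of a set $S\subseteq N$ is a maximal interval of consecutive integers in $S$. The runs of the members of $\mathcal F_t$ again form a laminar family. Indeed, disjoint sets have disjoint runs, and a run of a smaller set lies inside one run of a larger set.

Define a graph on the vertices $0,\dots,n$, placed in order on a line. Join consecutive vertices, and join $a$ to $b$ whenever $\{a+1,\dots,b\}$ is a run of a member of $\mathcal F_1$ or $\mathcal F_2$. Draw the edges from $\mathcal F_1$ above the line and those from $\mathcal F_2$ below it. By laminarity no two edges cross, so the graph is planar.

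Take $z_e$ and $\rho_e$ from Lemma 5.2. Let $\xi^1,\xi^2,\xi^3$ be the three coordinate sequences of $z_0,\dots,z_n$, and put $x^q=D\xi^q$. For a matrix $M$, write

$$Q(M)=\sum_{q=1}^3(x^q)^{\mathrm T}Mx^q .$$

By (5.4), $Q(A_{\rm cyc})=n+1$.

For $S\in\mathcal F_t$, the indices $a,b$ of its runs list each edge of $\delta S$ exactly once. Hence

$$\bigl\|(x^1(S),x^2(S),x^3(S))\bigr\|\le\sum_{\text{runs of }S}\|z_b-z_a\|\le\sum_{e\in\delta S}\rho_e .$$

Lemma 5.4, applied to $A_t/\kappa$, now gives $Q(A_t)\le4\kappa\gamma^2$.

By Lemma 5.1 (ii), $C_{ii}\le\kappa/2$. Since $C$ is diagonally dominant, its largest eigenvalue is at most $\kappa$. Therefore

$$Q(C)\le\kappa\sum_{i=1}^n(\rho_{i-1}+\rho_i)^2\le16\kappa .$$

The left inequality of (2.3) yields $n+1\le\kappa(8\gamma^2+16)$, and the theorem follows. $\square$

#### 5.2.2 Proof of Proposition 2.9

(i) Take the chain of the sets $\{1,\dots,e\}$ with unit weights. For $x=D\xi$, its quadratic form is

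$$\sum_e(\xi_e-\xi_0)^2=\sum_e(\xi_e-\bar\xi)^2+(n+1)(\xi_0-\bar\xi)^2 .$$

By the Cauchy–Schwarz inequality, the last term is at most $n\sum_e(\xi_e-\bar\xi)^2$. Now use (5.4).

(ii) We use the three-page expanders of Dujmović–Sidiropoulos–Wood [7, Theorem 3, Lemma 9 and Section 6], which are built from the monotone expanders of Bourgain and Yehudayoff. For a fixed $\varepsilon>0$ and infinitely many $\nu$, they give a bipartite graph with $\nu$ vertices on each side and the following properties:

- Every set $P$ contained in either side with $|P|\le\nu/2$ has at least $(1+\varepsilon)|P|$ neighbors.
- For some linear order of the vertices, the edges split into three matchings, none of which contains two crossing edges.

Consider a set of at most $\nu$ vertices, with parts $P,P'$ on the two sides and $|P|\ge|P'|$. Choose $P_0\subseteq P$ of size $\min\{|P|,\lfloor\nu/2\rfloor\}$, which is at least $|P'|$. For $\nu\ge2$, the set $P_0$ has at least $\varepsilon|P_0|\ge\varepsilon|P\cup P'|/3$ neighbors outside $P'$. The graph thus has edge expansion at least $\varepsilon/3$ and degree at most three. By Cheeger's inequality, its Laplacian has all its eigenvalues on $\mathbf 1^\perp$ in $[\varepsilon^2/54,\,6]$.

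Put $n=2\nu-1$ and label the vertices $0,\dots,n$ in the given order. Each matching gives a laminar family of intervals $\{a+1,\dots,b\}$, to which we assign unit weights. By (5.4), the three quadratic forms at $x=D\xi$ add up to the Laplacian form $\sum_{\{a,b\}}(\xi_a-\xi_b)^2$. This lies between $\varepsilon^2/54$ and $6$ times $x^{\mathrm T}A_{\rm cyc}x$. Rescaling proves the claim. $\square$

#### 5.2.3 Proof of Theorem 2.11

We compare traces. The trace of $A_{\rm grid}$ has order at least $n\log n$, while a single summand below it has trace $O(n)$.

**Lemma 5.5.** *A laminar matrix that is $\preceq A_{\rm grid}$ has trace at most $8n$.*

*Proof.* Write the matrix as (2.2), so that its trace is $\sum_Sw_S|S|$. If $S$ meets $a$ rows and $b$ columns of the grid, then

$$|\delta S|\ge2a+2b\ge4\sqrt{|S|}. \tag{5.5}$$

For a chain $\mathcal D\subseteq\mathcal F$, apply Lemma 5.1 (i) to $p=\sum_{S\in\mathcal D}w_S\chi_S$. The members of a chain that cut a given edge all contain the same end of it. Hence

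$$\sum_e\Bigl(\sum_{S\in\mathcal D:\,e\in\delta S}w_S\Bigr)^2\le\sum_{S\in\mathcal D}w_S. \tag{5.6}$$

[Decomposition into chains] For $q\ge0$, let $\mathcal F_q=\{S\in\mathcal F\mid 2^q\le|S|<2^{q+1}\}$. The maximal members of $\mathcal F_q$ are disjoint, so there are at most $n/2^q$ of them. Two members of $\mathcal F_q$ inside the same maximal member must intersect, so they are nested. Thus $\mathcal F_q$ splits into at most $n/2^q$ chains.

For such a chain $\mathcal C$, with largest member $T$, let $E_{\mathcal C}$ be the set of edges that have both ends in $T$ and belong to $\delta S$ for some $S\in\mathcal C$. For an edge of this kind, the smallest member of $\mathcal F$ containing both ends lies between $S$ and $T$, and therefore belongs to $\mathcal C$. So the edge determines the chain. The sets $E_{\mathcal C}$, over all chains and all $q$, are consequently disjoint, and

$$\sum_{\mathcal C}|E_{\mathcal C}|\le2n. \tag{5.7}$$

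[The contribution of one chain] Fix a chain $\mathcal C\subseteq\mathcal F_q$ of this decomposition. For $S\in\mathcal C$, put

$$\tau_S=\sum_{S'\in\mathcal C:\,S'\supseteq S}w_{S'} .$$

An edge of $\delta S\cap\delta T$ is cut by every set in this sum. Applying (5.6) to these sets gives $|\delta S\cap\delta T|\,\tau_S^2\le\tau_S$, that is,

$$|\delta S\cap\delta T|\le1/\tau_S. \tag{5.8}$$

Let $\mathcal D=\{S\in\mathcal C\mid\tau_S\ge2^{-q/2}\}$, and let $W$ be its total weight. The other members form a top segment of $\mathcal C$, of total weight less than $2^{-q/2}$.

By (5.5) and (5.8), each $S\in\mathcal D$ satisfies $|\delta S\cap E_{\mathcal C}|\ge3\cdot2^{q/2}$. The Cauchy–Schwarz inequality and (5.6) then give

$$3\cdot2^{q/2}\,W\le\sum_{e\in E_{\mathcal C}}\ \sum_{S\in\mathcal D:\,e\in\delta S}w_S\le\sqrt{|E_{\mathcal C}|\,W}.$$

Hence $2^qW\le|E_{\mathcal C}|/9$, and

$$\sum_{S\in\mathcal C}w_S|S|\le2^{q+1}\bigl(W+2^{-q/2}\bigr)\le\frac29|E_{\mathcal C}|+2^{1+q/2}.$$

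[Summation] Summing over all chains and using (5.7), we obtain

$$\sum_{S\in\mathcal F}w_S|S|\le\frac{4n}9+2n\sum_{q\ge0}2^{-q/2}<8n. \qquad\square$$

*Proof of Theorem 2.11.* The eigenvalues of $B_{\rm grid}$ are

$$4\sin^2\frac{\pi a}{2(\ell+1)}+4\sin^2\frac{\pi b}{2(\ell+1)}\le\frac{\pi^2(a^2+b^2)}n\qquad(1\le a,b\le\ell).$$

For each $u\le\ell$, at least $u$ pairs have $\max\{a,b\}=u$. Therefore

$$\operatorname{tr}A_{\rm grid}\ge\frac n{\pi^2}\sum_{u=1}^{\ell}\frac1{2u}\ge\frac{n\ln n}{4\pi^2}.$$

On the other hand, $\operatorname{tr}A_t\le8n\lambda_t$ for each $t$. This follows from Lemma 5.5 if $A_t$ is laminar, and from Lemma 5.1 (ii) if $A_t\in\overline{\mathcal L}^\natural$. Taking traces in (2.4) proves the first assertion. The second follows by applying the first to the $k+1$ matrices in (2.3), with every $\lambda_t$ equal to $\kappa$. $\square$

#### 5.2.4 Proof of Proposition 2.12

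[Laminar matrices from level sets] Let $\Psi$ be a family of nonzero nonnegative vectors whose supports are pairwise disjoint and are joined by no grid edge. We claim that there is a laminar matrix $A_\Psi$ with

$$\sum_{\psi\in\Psi}\frac{\psi\psi^{\mathrm T}}{\psi^{\mathrm T}B_{\rm grid}\psi}\preceq A_\Psi\preceq A_{\rm grid}. \tag{5.9}$$

Write each $\psi$ as $\sum_S\alpha_S\chi_S$, with $\alpha_S>0$, over its chain of upper level sets. For these sets put

$$\sigma_S=\sum_{\{i,j\}\in\delta S}|\psi_i-\psi_j|,\qquad w_S=\alpha_S/\sigma_S .$$

The chains together form a laminar family, and these weights define $A_\Psi$.

Each edge $e=\{i,j\}$ is cut by level sets of at most one $\psi$. For $p=\sum_S\beta_S\chi_S$, the Cauchy–Schwarz inequality therefore gives

$$(p_i-p_j)^2\le|\psi_i-\psi_j|\sum_{S:\,e\in\delta S}\frac{\beta_S^2}{\alpha_S}.$$

Summing over the edges yields $p^{\mathrm T}B_{\rm grid}\,p\le\sum_S\beta_S^2/w_S$. By Lemma 5.1 (i), this is the right inequality of (5.9).

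For the left inequality, fix $\psi$ and sum over its level sets. We have $\sum_S\alpha_S\sigma_S=\psi^{\mathrm T}B_{\rm grid}\psi$, and

$$(\psi^{\mathrm T}x)^2\le\Bigl(\sum_S\alpha_S\sigma_S\Bigr)\Bigl(\sum_Sw_S\,x(S)^2\Bigr).$$

[Choice of the vectors] Triangulate $[0,2^r]^2$ with mesh sizes $H=1,2,\dots,2^{r-1}$, cutting all squares along parallel diagonals. For each interior node of each mesh, let $\psi$ be the vector of values on $N$ of its piecewise linear hat function. The matrix $B_{\rm grid}$ is the stiffness matrix of the finest mesh, and $\psi^{\mathrm T}B_{\rm grid}\psi=4$.

The matrix $\sum_\psi\psi\psi^{\mathrm T}$ is the preconditioner of Bramble–Pasciak–Xu [5]. Its optimality theorem [4, 15] gives

$$\sum_\psi\psi\psi^{\mathrm T}\succeq c_0\,B_{\rm grid}^{-1},$$

where $c_0>0$ is independent of $r$.

Split the nodes $(aH,bH)$ of each mesh into four classes by the parities of $a$ and $b$. The hat functions in one class have disjoint and nonadjacent supports. By (5.9), we obtain $4r$ laminar matrices, each $\preceq A_{\rm grid}$, whose sum is $\succeq(c_0/4)A_{\rm grid}$. Multiplying them by $4/c_0$ proves the proposition. $\square$

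## References

[1] I. Abraham and O. Neiman, Using petal decompositions to build a low stretch spanning tree, *SIAM J. Comput.* **48** (2019), 227–248.

[2] K. Ball, Isometric embedding in $l_p$-spaces, *European J. Combin.* **11** (1990), 305–311.

[3] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41** (2012), 1704–1721.

[4] F. Bornemann and H. Yserentant, A basic norm equivalence for the theory of multilevel methods, *Numer. Math.* **64** (1993), 455–476.

[5] J. H. Bramble, J. E. Pasciak and J. Xu, Parallel multilevel preconditioners, *Math. Comp.* **55** (1990), 1–22.

[6] S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, *SIAM J. Algebraic Discrete Methods* **3** (1982), 319–329.

[7] V. Dujmović, A. Sidiropoulos and D. R. Wood, Layouts of expander graphs, *Chicago J. Theoret. Comput. Sci.* (2016); arXiv:1501.05020.

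[8] H. Hirai, Y. Iwamasa, K. Murota and S. Živný, A tractable class of binary VCSPs via M-convex intersection, *ACM Trans. Algorithms* **15** (2019), Article 44.

[9] H. Hirai and K. Murota, M-convex functions and tree metrics, *Japan J. Indust. Appl. Math.* **21** (2004), 391–403.

[10] Y. Iwamasa, The quadratic M-convexity testing problem, *Disc. Appl. Math.* **238** (2018), 106–114.

[11] H. Karloff and Y. Mansour, On construction of $k$-wise independent random variables, *Combinatorica* **17** (1997), 91–107.

[12] J. Matoušek, On embedding trees into uniformly convex Banach spaces, *Israel J. Math.* **114** (1999), 221–237.

[13] K. Murota, "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[14] K. Murota and A. Shioura, Quadratic M-convex and L-convex functions, RIMS Preprint No. 1326, Kyoto University, 2001; *Adv. Appl. Math.* **33** (2004), 318–341.

[15] P. Oswald, "Multilevel Finite Element Approximation," Teubner, Stuttgart, 1994.

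[16] Y. Rabinovich and R. Raz, Lower bounds on the distortion of embedding finite metric spaces in graphs, *Discrete Comput. Geom.* **19** (1998), 79–94.

[17] R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, 1970.

[18] D. A. Spielman and S.-H. Teng, Spectral partitioning works: planar graphs and finite element meshes, *Linear Algebra Appl.* **421** (2007), 284–305.

[19] D. A. Spielman and J. Woo, A note on preconditioning by low-stretch spanning trees, arXiv:0903.2816, 2009.

[20] H. S. Witsenhausen, Minimum dimension embedding of finite metric spaces, *J. Combin. Theory Ser. A* **42** (1986), 184–199.
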